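# Minimax rates for dynamic cross-scale wavelet coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Knight and Ombao introduced a time-varying coherence between different wavelet scales of a multichannel signal. Their main result is consistency at fixed scales, for Haar wavelets, Gaussian innovations and dependence confined to a band of scales. We determine the minimax mean squared error, up to constants, for every Daubechies wavelet, record length $T$, pair of scales $(j,l)$ and band $h$, including $h=\infty$. Gaussianity is replaced by a fourth-moment condition on linear innovations.

For spectra of Hölder smoothness $\beta>1/2$ and wavelets with at least two vanishing moments, the risk has order
$$\min\bigl\{1,\;2^{\min(j,l)+(1+2s)|j-l|}/T\bigr\}^{2\beta/(2\beta+1)},$$
where $s$ is the Sobolev exponent of the wavelet. This order does not depend on $h$. For Haar wavelets and $j\ne l$ there is a second term, which grows exponentially in $h$ and then levels off at the reciprocal of a logarithm. The main tool is a sharp bound, uniform over scales, on the system dual to the cross-scale autocorrelation wavelets.

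*Keywords:* Daubechies wavelets; Dual-scale spectrum; Locally stationary time series; Transfer operator

## 1 Introduction

In an electroencephalogram, fast activity in one channel may be associated with slow activity in another, and the association may change during the recording. Recordings are short. An analyst therefore needs to know which pairs of scales can be studied from $T$ observations, how accurately, and how much the answer depends on the wavelet.

Wu, Knight and Ombao (2023), henceforth WKO, describe such data by the cross-scale multivariate locally stationary wavelet (CS-MvLSW) process
$$\mathbf X_t=\sum_{j\ge1}\sum_{k\in\mathbb Z}\mathbf V_j(k/T)\,\psi_{j,k}(t)\,\mathbf z_{j,k},\qquad t=1,\dots,T,\tag{1}$$
whose innovations may be correlated across scales. Their process-based estimator smooths cross-scale periodograms over $2M+1$ time points and corrects them with an inverse Gram matrix. Their Propositions 7–9 bound the variance of the smoothed periodogram by $O(4^{j\vee l}/M+M/T)$ and deduce consistency of the coherence estimator at fixed scales. The wavelet is Haar, the innovations are Gaussian, and scales more than $h$ apart are uncorrelated.

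These results leave the accuracy of the coherence estimator open. The variance bound is at best of order $2^{j\vee l}T^{-1/2}$, and it refers to the periodogram before correction. The noise amplification caused by the correction is not quantified, and no lower bound is given.

Locally stationary wavelet processes originate with Nason, von Sachs and Kroisandt (2000), who proved bounded invertibility of the single-scale Gram operator for Haar and Shannon wavelets. Van Bellegem and von Sachs (2008) studied a corrected Haar periodogram as a Gaussian quadratic form, and obtained scale-dependent variance bounds and an adaptive estimator. Same-scale coherence was developed by Sanderson, Fryzlewicz and Jones (2010) and Park, Eckley and Ombao (2014). Recent extensions treat networks (Jiménez-Varón, Knight and Nunes, 2026) and partial canonical coherence (Wu, Knight and Ombao, 2026). All of these assume uncorrelated scales. We know of no published minimax result for cross-scale coherence.

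Our contribution is Theorem 1, which gives matching upper and lower bounds with constants independent of $T$, the two scales, the band and the number of channels. In the setting of WKO, with a fixed band, it replaces consistency by the mean squared error $(2^{j\wedge l}/T)^{2/3}$. It also shows that each additional octave between the scales divides the effective sample size by $2^{1+2s}$. The main difficulty is to obtain the correct dependence on both scales. Identities that recover the spectrum from covariances at a few dyadic lags amplify noise too much at coarse scales, and we show that these point evaluations can be controlled by averages over lags.

Section 2 sets out the model and the stability of the map from covariance to spectrum. Section 3 constructs the estimators and states the rates, and Section 4 discusses them. Proofs are collected in Appendix A. None uses a result of WKO.

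## 2 Cross-scale processes and the stability of their spectra

### 2.1 Wavelet notation

We identify a sequence $f$ with the series $f(z)=\sum_n f[n]z^n$, put $f^*(z)=f(1/z)$, and write $\|f\|$ and $\langle\cdot,\cdot\rangle$ for the $\ell^2$ norm and inner product.

Fix a Daubechies filter with $N\ge1$ vanishing moments, and let $\Lambda=2N-1$. Thus
$$m_0(z)=\Bigl(\frac{1+z}2\Bigr)^NL(z),\qquad m_1(z)=-z^\Lambda m_0(-1/z),$$
where $L$ is any real polynomial of degree $N-1$ with $L(1)=1$ and
$$\varpi(\omega):=|L(e^{\mathrm i\omega})|^2=\sum_{k<N}\binom{N-1+k}{k}\sin^{2k}(\omega/2)\ge1 .$$
This includes the extremal phase and least asymmetric families. The case $N=1$ is Haar. Put
$$\varphi_k(z)=\prod_{i=0}^{k-1}m_0(z^{2^i}),\qquad \chi_j(z)=\varphi_{j-1}(z)\,m_1(z^{2^{j-1}}).$$
The polynomial $\chi_j$ has degree $\Lambda(2^j-1)$, and the wavelets in (1) are $\psi_{j,k}(t)=2^{j/2}\chi_j[k-t]$. The identity $m_0m_0^*(z)+m_0m_0^*(-z)=1$ has the standard consequences (Daubechies, 1992)
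$$\|\varphi_k(z) f(z^{2^k})\|^2=2^{-k}\|f\|^2,\qquad\langle\chi_j,\chi_l\rangle=2^{-j}\delta_{jl},\qquad\sum_{j\ge1}|\chi_j(e^{\mathrm i\omega})|^2=1\ \text{a.e.}\tag{2}$$

**Definition 1.** Let $(\mathcal Lg)(\omega)=\frac12\{(\varpi g)(\omega/2)+(\varpi g)(\omega/2+\pi)\}$ and $\nu=\lim_k\|\mathcal L^k1\|_\infty^{1/k}$. Define
$$\lambda=4^N/\nu,\qquad D_{jl}=2^{j\wedge l}\lambda^{|j-l|}.$$

*Remark 1.* By Eirola (1992) and Villemoes (1994), the $L^2$ Sobolev exponent of the wavelet is $s=N-\log_4(2\nu)$, so $\lambda=2^{1+2s}$. We use this only for interpretation. For $N=1,2,3$ the operator $\mathcal L$ has the positive eigenfunctions $1$, $1$ and $5-\sin^2(\omega/2)$, with eigenvalues $1$, $2$ and $9/2$. Hence $\lambda=4$, $8$ and $128/9$.

### 2.2 The process class

In (1), the $\mathbf z_{j,k}\in\mathbb R^P$ are centred, with $\operatorname{Cov}(\mathbf z_{j,k},\mathbf z_{l,k'})=\delta_{kk'}\mathbf Q_{jl}(k/T)$ and $\mathbf Q_{jj}=\mathbf I$. The cross-scale spectrum is $\mathbf S_{jl}=\mathbf V_j\mathbf Q_{jl}\mathbf V_l^\top$. Since $k$ ranges over $\mathbb Z$, these functions are defined on $\mathbb R$. We use the normalised spectrum $\mathbf R_{jl}=2^{(j+l)/2}\mathbf S_{jl}$, in terms of which the coherence of WKO is
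$$\rho_{jl}^{(p,q)}(u)=\frac{R_{jl}^{(p,q)}(u)}{\{R_{jj}^{(p,p)}(u)\,R_{ll}^{(q,q)}(u)\}^{1/2}}.$$
We regard $\mathbf R(u)$ as an operator on $\ell^2(\mathbb N;\mathbb R^P)$. The norm $\|\cdot\|$ of an array is its operator norm. By (2), $\mathbf R=\mathbf I$ gives white noise.

**Definition 2.** Fix $\beta>1/2$ and $K\ge3$, and let $h\in\{0,1,\dots,\infty\}$. The class $\mathcal P_h$ consists of the processes (1) with the following properties.

(a) The entries of the $\mathbf z_{j,k}$ are mean-square convergent linear combinations of one family of independent, centred, unit-variance variables with fourth moments at most $K$.

(b) With $m=\lceil\beta\rceil-1$, the derivatives of $\mathbf R$ of orders $0,\dots,m$ have norm at most $K$, and $\|\mathbf R^{(m)}(u)-\mathbf R^{(m)}(u')\|\le K|u-u'|^{\beta-m}$.

(c) $\mathbf R_{jl}=0$ whenever $|j-l|>h$.

Gaussian innovations satisfy (a). We fix a time $u\in(0,1)$ at which to estimate. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on the wavelet, $\beta$, $K$ and $u$.

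*Remark 2.* WKO assume Haar wavelets, Gaussianity, a finite band, uniformly summable local covariances, and Lipschitz constants $L_{jl}^{(p,q)}$ of $S_{jl}^{(p,q)}$ with $\sum_{j,l}2^{j+l}L^{(p,q)}_{jl}<\infty$. A process satisfying these conditions at all rescaled times belongs to $\mathcal P_h$, with $\beta=1$ and some $K$. See Appendix A.3.

### 2.3 From local covariance to cross-scale spectrum

Let $E_{jl}=\chi_j\chi_l^*$, which is $2^{-(j+l)/2}$ times the cross-scale autocorrelation wavelet $\Psi_{jl}$. For a scalar array $R$ put
$$c_R=\sum_{j,l\ge1}R_{jl}E_{jl}.$$
For $R=R^{(p,q)}(u)$, this is the local cross-covariance of channels $p$ and $q$ as a function of the lag.

**Proposition 1.** *We have $\|E_{jl}\|^2\lesssim D_{jl}^{-1}\le2^{-(j\vee l)}$. If $\|R\|<\infty$, then $c_R$ converges absolutely in $\ell^2$, and for $J\ge 0$*
$$\Bigl\|\sum_{j\vee l>J}R_{jl}E_{jl}\Bigr\|\lesssim2^{-J/2}\|R\|.\tag{3}$$
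*For a process in $\mathcal P_\infty$, the covariance matrix of the data has norm at most $K$, and for every $t$*
$$\sum_\tau\bigl|\operatorname{Cov}(X_t^{(p)},X_{t+\tau}^{(q)})-c_{R^{(p,q)}(t/T)}[\tau]\bigr|^2\lesssim T^{-1}.\tag{4}$$

PROOF: See Appendix A.2.

The next result measures the noise amplification incurred in recovering one spectral entry.

**Proposition 2.** *Let $N\ge2$. For all $j,l\ge1$ there is $w_{jl}\in\ell^2(\mathbb Z)$ such that*
$$R_{jl}=\langle w_{jl},c_R\rangle\quad\text{whenever }\|R\|<\infty,\qquad\text{and}\qquad\|w_{jl}\|^2\asymp D_{jl}.$$

PROOF: See Appendix A.4.

Any $w$ with $\langle w,E_{jl}\rangle=1$ has $\|w\|^2\ge\|E_{jl}\|^{-2}\gtrsim D_{jl}$. Eliminating all the other entries therefore costs only a constant factor.

For Haar wavelets we work with differences of entries. Define
$$\Delta_{l,i}(R)=R_{l+i,l}-R_{l+i+1,l},\qquad\gamma_l=\sum_{i\ge0}2^{-i-1}R_{l+i,l+i}-R_{ll}.$$
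For any wavelet, these definitions and (2) give
$$R_{11}=c_R[0]-\gamma_1,\qquad R_{l+1,l+1}-R_{ll}=2\gamma_l-\gamma_{l+1}.\tag{5}$$

**Proposition 3.** *Let $N=1$, $\|R\|<\infty$ and $c=c_R$. For $l,i\ge1$,*
$$\Delta_{l,i}(R)=2^{l+i}\bigl\{c[2^{l+i}]-2c[2^{l+i}-2^{l-1}]+c[2^{l+i}-2^l]\bigr\},\tag{6}$$
$$\gamma_l=\sum_\pm\bigl\{2^{l-1}c[\pm2^{l-1}]-2^{l-2}c[\pm2^l]\bigr\}-\frac14\sum_{i\ge1}2^{-i}\bigl\{\Delta_{l,i}(R)+\Delta_{l,i}(R^\top)\bigr\}.\tag{7}$$
*For $k\ge0$ and $n\ne0$, the quantity $2^kc[2^kn]$ is $O(\|R\|)$. It equals $\langle w,c\rangle$ for an explicit $w$, independent of $R$, with $\|w\|^2\lesssim2^k$. Consequently $\Delta_{l,i}$ has such a representation with $\|w\|^2\lesssim2^l4^i$.*

PROOF: See Appendix A.3.

## 3 Estimation theory

Throughout, write
$$\alpha=\frac{2\beta}{2\beta+1},\qquad r(x)=\min(1,x)^\alpha .$$

### 3.1 Covariance-based estimation

A linear functional $f$ has *cost* $D\ge1$ if, for some $w\in\ell^2$ and all arrays $R$ of finite norm and band $h$,
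$$|f(R)|\lesssim\|R\|,\qquad f(R)=\langle w,c_R\rangle,\qquad\|w\|^2\lesssim D .$$

To estimate $f(R^{(p,q)}(u))$, let $\delta=\min(u,1-u)/4$ and $M=D/r(D/T)$. Take local polynomial weights $\kappa_t$ supported on $|t-uT|\le\delta M$. These satisfy $|\kappa_t|\lesssim1/M$ and $\sum_t\kappa_t\,g(t)=g(uT)$ for polynomials $g$ of degree less than $\beta$ (Tsybakov, 2009, Section 1.6). For $\beta\le1$ a rectangular window suffices. Set
$$\hat f=\sum_{|\tau|\le\delta T}w[\tau]\sum_t\kappa_tX_t^{(p)}X_{t+\tau}^{(q)}.\tag{8}$$
If $D\le T$, then $T^\alpha\le M\le T$, so (8) is well defined once $T$ exceeds a constant. In all other cases set $\hat f=0$.

**Proposition 4.** *If $f$ has cost $D$, then $\mathbb E\{\hat f-f(R^{(p,q)}(u))\}^2\lesssim r(D/T)$ uniformly over $\mathcal P_h$.*

PROOF: See Appendix A.5.

*Remark 3.* For $N\ge2$ the weights can be computed by finite linear algebra. Replace $w_{jl}$ by its projection onto the span of the $E_{j'l'}$ with $j',l'\le\lceil\log_2T\rceil$. When $D_{jl}\le T$, the coefficients of this projection form row $(j,l)$ of the inverse Gram matrix of that family. By (3), the replacement adds a squared bias $O(D_{jl}/T)$, which does not change the rate.

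### 3.2 Coherence estimation

For $N\ge2$, estimate each entry of $\mathbf R(u)$ by (8), using Proposition 2. For $N=1$, Appendix A.5 writes each entry in terms of the functionals in Proposition 3 and estimates each functional with its own window. In both cases let $\hat\rho$ be
$$\frac{\hat R_{jl}^{(p,q)}}{\{(\hat R_{jj}^{(p,p)}\vee K^{-1})(\hat R_{ll}^{(q,q)}\vee K^{-1})\}^{1/2}},\quad\text{truncated to }[-1,1].\tag{9}$$

For $(j,p)\ne(l,q)$, define the minimax risk
$$\mathcal M=\inf_{\tilde\rho}\ \sup\ \mathbb E\bigl\{\tilde\rho-\rho_{jl}^{(p,q)}(u)\bigr\}^2 .$$
The infimum is over all estimators based on $\mathbf X_1,\dots,\mathbf X_T$. The supremum is over processes in $\mathcal P_h$ with $R_{jj}^{(p,p)}(u)\ge K^{-1}$ and $R_{ll}^{(q,q)}(u)\ge K^{-1}$.

**Theorem 1.** *Let $d=|j-l|\le h\le\infty$ and $\bar T=2^{-(j\wedge l)}T$. The following hold with constants independent of $T,j,l,h,p,q$ and $P$.*

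*(i) If $N\ge2$, or if $N=1$ and $d=0$, then*
$$\mathcal M\asymp r(\lambda^d/\bar T).$$

*(ii) If $N=1$ and $d\ge1$, then*
$$\mathcal M\asymp r(4^d/\bar T)+\min\Bigl\{h^{\alpha-1}\Bigl(\frac{4^h}{\bar T}\Bigr)^{\alpha},\ \frac1{\log(e+\bar T)}\Bigr\},$$
*where the first entry of the minimum is infinite when $h=\infty$.*

*The estimator (9) attains these rates. The lower bounds already hold for Gaussian processes.*

PROOF: See Appendices A.5 and A.6.

**Corollary 1.** *Let $j$, $l$ and $h\ge|j-l|$ vary with $T$. For every Daubechies wavelet, $\mathcal M\to0$ if and only if $2^{j\wedge l}\lambda^{|j-l|}=o(T)$.*

PROOF: The condition says that $r(\lambda^d/\bar T)\to0$. It implies $\bar T\to\infty$, so the additional Haar term also vanishes. ∎

*Remark 4.* Take $\beta=1$. For any fixed finite band the risk has order $\min(1,2^{j\wedge l}/T)^{2/3}$. Consistency therefore extends to $2^{j\vee l}=o(T)$, whereas the variance bound of WKO requires $2^{j\vee l}=o(\sqrt T)$. With no band, and at fixed distinct scales, the risk has order $T^{-2/3}$ for $N\ge2$ and $1/\log T$ for Haar.

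## 4 Discussion

Theorem 1 separates three sources of difficulty. The finer of the two scales reduces the sample size to $\bar T$. Each octave between the scales reduces it by a further factor $\lambda$, because smoother wavelets overlap less in frequency and leave a weaker trace of cross-scale correlation in the covariance. Finally, for Haar wavelets only, a common shift of the correlations between one scale and the next $h$ scales is almost invisible. A wide band then harms estimation even between adjacent scales. For same-scale coherence, unknown cross-scale dependence never changes the rate.

The results are theoretical, and we report no simulations or data analysis. The estimator uses $\beta$ and $K$, and in the Haar case also $h$. Adaptation to these quantities and the range $\beta\le1/2$ are not treated. For $N\ge2$ some constants come from compactness arguments and are not explicit.

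## References

Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM.

Donoho, D. L. (1992). Interpolating wavelet transforms. Technical report, Stanford University.

Eckley, I. A. and Nason, G. P. (2005). Efficient computation of the discrete autocorrelation wavelet inner product matrix. *Statistics and Computing* 15, 83–92.

Eirola, T. (1992). Sobolev characterization of solutions of dilation equations. *SIAM J. Math. Anal.* 23, 1015–1030.

Jiménez-Varón, C. F., Knight, M. I. and Nunes, M. A. (2026). Multiscale dynamic dependence estimation over networks. arXiv:2606.30399.

Nason, G. P., von Sachs, R. and Kroisandt, G. (2000). Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. *J. R. Statist. Soc. B* 62, 271–292.

Park, T., Eckley, I. A. and Ombao, H. (2014). Estimating time-evolving partial coherence between signals via multivariate locally stationary wavelet processes. *IEEE Trans. Signal Process.* 62, 5240–5250.

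Saito, N. and Beylkin, G. (1993). Multiresolution representations using the autocorrelation functions of compactly supported wavelets. *IEEE Trans. Signal Process.* 41, 3584–3590.

Sanderson, J., Fryzlewicz, P. and Jones, M. W. (2010). Estimating linear dependence between nonstationary time series using the locally stationary wavelet model. *Biometrika* 97, 435–446.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Van Bellegem, S. and von Sachs, R. (2008). Locally adaptive estimation of evolutionary wavelet spectra. *Ann. Statist.* 36, 1879–1924.

Villemoes, L. F. (1994). Wavelet analysis of refinement equations. *SIAM J. Math. Anal.* 25, 1433–1460.

Wu, H., Knight, M. I. and Ombao, H. (2023). Dynamic cross-scale wavelet coherence. arXiv:2305.10878, version of June 2026.

Wu, H., Knight, M. I. and Ombao, H. (2026). Partial wavelet canonical coherence for nonstationary signals with high dimensional confounders. arXiv:2606.24554.

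## Appendix A (Technical proofs)

### A.1 Wavelet estimates

Write $\mu=m_0(0)=2^{-N}L(0)$, which is nonzero. Part (a) below is the usual transfer operator estimate from the regularity theory of Eirola (1992) and Villemoes (1994).

**Lemma 1.**

(a) *$\|(1-z)^N\varphi_k\|^2\asymp\lambda^{-k}$, and $2\le\lambda\le4^N$.*

(b) *$\|\chi_j\varphi_k\|^2\lesssim2^{-j}\lambda^{j-k}$ for $k\ge j-1$.*

(c) *If $N\ge2$, then $\mu^2\lambda<1$.*

(d) *If $N\ge2$, then $m_1[2k]\ne0$ for some $1\le k<N$.*

PROOF: (a) We have
$$\mathcal L^k1(\omega)=2^{-k}\sum_{m=0}^{2^k-1}\prod_{i=1}^k\varpi\bigl(2^{-i}(\omega+2\pi m)\bigr).$$
Its logarithmic derivative is bounded by $\|\varpi'/\varpi\|_\infty$, so its maximum and minimum are comparable. The maxima are submultiplicative in $k$ and the minima are supermultiplicative. Hence $\mathcal L^k1\asymp\nu^k$.

Since $(1-z)^N\varphi_k=2^{-Nk}(1-z^{2^k})^N\prod_{i<k}L(z^{2^i})$,
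$$\|(1-z)^N\varphi_k\|^2=\frac{4^{-Nk}}{2\pi}\int_0^{2\pi}|1-e^{\mathrm i\omega}|^{2N}\mathcal L^k1(\omega)\,d\omega\asymp\lambda^{-k}.$$
Now $\|\varphi_k\|^2=2^{-k}$ gives $\lambda\ge2$, and $\varpi\ge1$ gives $\lambda\le4^N$.

(b) We have $\chi_j\varphi_k=\varphi_{j-1}^2\cdot(m_1\varphi_{k-j+1})(z^{2^{j-1}})$. On the unit circle $|\varphi_{j-1}|\le1$ and $|m_1|\lesssim|1-z|^N$. Apply (2) and (a).

(c) By the Arzelà–Ascoli theorem, a subsequence of the Cesàro means of $\nu^{-k}\mathcal L^k1$ converges to a positive continuous $g$ with $\mathcal Lg=\nu g$. Then
$$\nu g(2\omega)\ge\{(\varpi g)(\omega)\,(\varpi g)(\omega+\pi)\}^{1/2}.$$
Integrating logarithms and using Jensen's formula gives
$$\log\nu\ge\frac1{2\pi}\int_0^{2\pi}\log\varpi\ge\log L(0)^2 .$$
Equality in the first step would force $\varpi(\omega)g(\omega)=\nu g(2\omega)$ everywhere. Taking $\omega=0$ would give $\nu=1$, whereas $\int\log\varpi>0$. Thus $\mu^2\lambda=L(0)^2/\nu<1$.

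(d) Otherwise the even part of $m_1$ is constant. The identity $|m_1(z)|^2+|m_1(-z)|^2=1$ then shows that its odd part has constant modulus on the circle, and so is a monomial. A polynomial with two terms cannot have a multiple zero at $1$. ∎

### A.2 Covariance approximations

PROOF OF PROPOSITION 1: For $j\le l$ we have $\|E_{jl}\|=\|E_{lj}\|\le\|\chi_j\varphi_{l-1}\|$. Lemma 1 gives the first assertion, and absolute convergence follows.

Fix $j$, and suppose that $\sum_lY_l(n)^2\le y^2$ for $0\le n\le\Lambda2^j$. For $w\in\ell^2$, the Cauchy–Schwarz inequality and (2) give
$$\Bigl|\sum_n\chi_j[n]\sum_lY_l(n)\,(\chi_lw)[n]\Bigr|\le y\,\|\chi_j\|\Bigl(\sum_l\|\chi_lw\|^2\Bigr)^{1/2}=y\,2^{-j/2}\|w\|.$$
Equivalently,
$$\Bigl\|\sum_n\chi_j[n]\sum_lY_l(n)\chi_l[n-\cdot\,]\Bigr\|\le y\,2^{-j/2}.\tag{A.1}$$
Apply this to the rows $j>J$ of $R$, and then by transposition to the remaining entries of the columns $l>J$. This proves (3).

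From (1),
$$\operatorname{Cov}(X_t^{(p)},X_{t+\tau}^{(q)})=\sum_{j,n}\chi_j[n]\sum_lR_{jl}^{(p,q)}\Bigl(\frac{t+n}T\Bigr)\chi_l[n-\tau].$$
By (A.1), replacing $(t+n)/T$ by $t/T$ produces an $\ell^2$ error of order at most
$$\sum_j2^{-j/2}\min(1,2^j/T)^{\beta\wedge1}\lesssim T^{-1/2},$$
because $\beta>1/2$. This is (4).

Finally, for vectors $\mathbf a_t$, (2) gives
$$\operatorname{Var}\sum_t\mathbf a_t^\top\mathbf X_t\le K\sum_{j,k}\Bigl|\sum_t\chi_j[k-t]\mathbf a_t\Bigr|^2=K\sum_t|\mathbf a_t|^2.\qquad∎$$

### A.3 A two-scale identity and the Haar case

Wavelet autocorrelations are interpolating (Saito and Beylkin, 1993) and obey a two-scale relation (Eckley and Nason, 2005). We use these facts by applying one step of an interpolating wavelet transform (Donoho, 1992) to the covariance.

For any $N$, write
$$2m_0m_0^*=1+a,\qquad2m_1m_1^*=1-a,\qquad G(z^2)=m_0(z)m_0(-z).$$
The Laurent polynomial $a$ contains only odd powers between $-\Lambda$ and $\Lambda$, and $a[\Lambda]\ne0$. The polynomial $G$ has degree $\Lambda$ and satisfies $|G|\asymp|1-z|^N$ on the circle. Also $m_0m_1^*=-z^{-\Lambda}G(z^2)$ contains only odd powers.

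For a finitely supported array $R$, put
$$F_k=\sum_{j,l\ge1}R_{j+k,l+k}E_{jl},\qquad B=\sum_{i\ge1}R_{1+i,1}\chi_i,\qquad \tilde B=\sum_{i\ge1}R_{1,1+i}\chi_i .$$
Since $\chi_{j+1}(z)=m_0(z)\chi_j(z^2)$,
$$F_0=\frac{1-a}2R_{11}+\frac{1+a}2F_1(z^2)-z^{-\Lambda}(GB)(z^2)-z^\Lambda(G\tilde B)(z^{-2}).$$
The even part of $F_0$ is $\{R_{11}+F_1(z^2)\}/2$. Iterating,
$$F_k[n]=2^kF_0[2^kn]\qquad(n\ne0,\ k\ge0).\tag{A.2}$$
Subtract $a$ times the even part from the odd part, and use $\gamma_1=F_0[0]-R_{11}$. This gives
$$\bigl\{(1-a)(F_0-F_0[0])\bigr\}_{\rm odd}=\gamma_1a-z^{-\Lambda}(GB)(z^2)-z^\Lambda(G\tilde B)(z^{-2}).\tag{A.3}$$

PROOF OF PROPOSITION 3: By absolute convergence it suffices to treat finitely supported $R$. Here $a=(z+z^{-1})/2$. With $b_i=R_{1+i,1}$,
$$GB=\frac14\sum_i2^{-i}b_i\,(1-z^{2^{i-1}})^2 .$$
Therefore
$$(GB)[2^i]=2^{-i-2}(b_i-b_{i+1})\quad(i\ge1),\qquad(GB)[0]+(GB)[1]=-\frac14\sum_i2^{-i}(b_i-b_{i+1}).$$
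The coefficient of $z^{2^{i+1}-1}$ in (A.3) gives (6) for $l=1$. The sum of the coefficients of $z$ and $z^{-1}$ gives (7) for $l=1$. Equation (A.2) extends both to all $l$. It also gives $|2^kc[2^kn]|\le\|F_k\|\lesssim\|R\|$.

Next,
$$(1-z)(1-z^{-1})E_{jl}=2^{-j-l}(1-z^{2^{j-1}})^2(1-z^{-2^{l-1}})^2 .$$
So the second difference of $c$ vanishes at positive lags other than powers of two and differences of two such powers. If one of these lags exceeds $2^k$, its residue modulo $2^k$ is zero or at least $2^{k-1}$. Hence for $n\ge1$, the sequence $c$ is affine on $2^kn+\{0,\dots,m\}$, where $m=\lfloor2^{k-1}\rfloor$. It follows that
$$c[2^kn]=\sum_{t=0}^m\frac{2(2m+1-3t)}{(m+1)(m+2)}\,c[2^kn+t],\tag{A.4}$$
since the weights sum to one and have first moment zero. They are $O(2^{-k})$, which gives the stated norm. Negative lags follow by transposition. ∎

PROOF OF REMARK 2: Finite variance, positivity and the band imply $\sum_{j,l}|S^{(p,p)}_{jl}|<\infty$. So (5)–(7) and (A.4) remain valid for $R=R^{(p,p)}$ at each rescaled time. They give
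$$|\gamma_l|\le C_h\sum_{2^{l-1}\le|\tau|\le2^{l+h+1}}|c[\tau]|.$$
Summability of the covariance and (5) now bound $R_{ll}^{(p,p)}$ uniformly in $l$ and in time. A positive semidefinite banded array with bounded diagonal has bounded norm. Finally, $\mathbf R$ has Lipschitz constant at most $\sum_{p,q,j,l}2^{(j+l)/2}L_{jl}^{(p,q)}<\infty$. ∎

### A.4 Stability for wavelets with at least two vanishing moments

Throughout this subsection $N\ge2$. Lemmas 2 and 3 control one column of $R$ by samples of the covariance. Lemmas 4 and 5 control these samples by an $L^2$ norm.

Let $\mathcal K=\{(b_i)_{i\ge1}:|b_i|\le\lambda^{i/2}\}$, which is compact in the product topology. For $i>k$ we have $\chi_i\equiv m_1(0)\mu^{i-1-k}\varphi_k$ modulo $z^{2^k}$. Hence
$$|\chi_i[n]|\le C_n|\mu|^i.\tag{A.5}$$
By Lemma 1(c), for $b\in\mathcal K$ the power series
$$B_k=\sum_{i\ge1}b_{k+i}\chi_i,\qquad B=B_0,$$
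converge coefficientwise, and each coefficient is continuous in $b$. The degree of a rational function means the degree of its numerator minus that of its denominator.

**Lemma 2.** *Let $b\in\mathcal K$ and $k\ge0$. If $B$ is rational of degree less than $2^k$, then $b_i=0$ for all $i>k$.*

PROOF: We have $B_i(z)=b_{i+1}m_1(z)+m_0(z)B_{i+1}(z^2)$. The filter identities invert this relation:
$$B_{i+1}(z^2)=(m_0^*B_i)(z)+(m_0^*B_i)(-z),\qquad b_{i+1}=(m_1^*B_i)(z)+(m_1^*B_i)(-z).\tag{A.6}$$
So every $B_i$ is rational. Since $m_0^*$ is bounded at infinity, $2\deg B_{i+1}\le\deg B_i$. Thus $\deg B_k\le0$, and after shifting and rescaling $b$ we may assume $k=0$.

Letting $z\to\infty$ in (A.6) gives $B_{i+1}(\infty)=2\mu B_i(\infty)$ and $b_{i+1}=2m_1(0)B_i(\infty)$. Therefore $b_i=(2\mu)^{i-1}b_1$, and $B$ satisfies the Mahler-type equation
$$B(z)=b_1m_1(z)+2\mu\,m_0(z)B(z^2).$$
Since $2\mu^2\le\lambda\mu^2<1$, (2) shows that $B$ has square-summable coefficients. It therefore has no pole in the closed unit disc. The equation shows that the square of a pole is again a pole, so there is none outside the disc either.

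Hence $B$ is constant. If it were nonzero, (A.6) would make the even part of $m_1$ constant, contrary to Lemma 1(d). So $B=0$, and (A.6) gives $b=0$. ∎

**Lemma 3.** *For every finitely supported $b$,*
$$\max_i|b_i|\lambda^{-i/2}\lesssim\Bigl(\sum_{n>\Lambda}(GB)[n]^2\Bigr)^{1/2}.$$

PROOF: Normalise the left side to be $1$, attained at $i_*$, and denote the right side by $Z$. Fix $k_0$ with $2^{k_0-1}>\Lambda$.

Suppose first that $i_*\le k_0$. The function $b\mapsto\sup_{n>\Lambda}|(GB)[n]|$ is lower semicontinuous on $\mathcal K$. If it vanishes, then $B$ is rational of degree at most $0$, so $b=0$ by Lemma 2. It is therefore bounded away from zero on the compact set $\{b\in\mathcal K:\max_{i\le k_0}|b_i|\lambda^{-i/2}=1\}$. Thus $Z\gtrsim1$.

For the other case, let $\mathcal W$ be the compact set of Laurent polynomials with powers in $[-\Lambda,\Lambda]$, constant term $1$ and coefficients in $[-1,1]$. If $W\in\mathcal W$ and $(WB)[n]=0$ for all $n>\Lambda$, then $B$ is rational of degree at most $\Lambda$, so $b_{k_0}=0$ by Lemma 2. The same compactness argument gives
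$$\sup_{n>\Lambda}|(WB)[n]|\gtrsim1\quad\text{for }W\in\mathcal W,\ b\in\mathcal K,\ |b_{k_0}|=\lambda^{k_0/2}.\tag{A.7}$$

Now suppose $k=i_*-k_0>0$. The polynomial $f=G\varphi_k$ has degree $\Lambda2^k$, and $\|f\|^2\asymp\lambda^{-k}$ by Lemma 1(a). Define $W\in\mathcal W$ by $W[n]=\langle f,z^{2^kn}f\rangle/\|f\|^2$. In the decomposition
$$GB=G\sum_{i\le k}b_i\chi_i+f(z)B_k(z^{2^k}),$$
the first term has degree at most $\Lambda2^k$. For $n>\Lambda$ we obtain
$$\|f\|^2\,|(WB_k)[n]|=|\langle GB,z^{2^kn}f\rangle|\le Z\|f\|.$$
Apply (A.7) to the sequence $(\lambda^{-k/2}b_{k+i})_i$. It yields $Z\gtrsim\|f\|\lambda^{k/2}\gtrsim1$. ∎

We now pass to the real line, where dilation is an exact symmetry. Let $\phi$ and $\psi$ be the orthonormal scaling function and wavelet, so that
$$\phi(t)=2\sum_nm_0[n]\phi(2t-n),\qquad\psi(t)=2\sum_nm_1[n]\phi(2t-n).$$
Both have $[0,\Lambda]$ as their smallest supporting interval, and $\psi$ has $N$ vanishing moments (Daubechies, 1992). Put $\eta_{-1}=\phi$ and $\eta_k=\psi(2^k\cdot)$ for $k\ge0$. The next proof uses the standard Fourier fibre method for shift-invariant spaces.

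**Lemma 4.** *There is a Schwartz function $\zeta$ such that, for all $k\ge-1$ and $n\in\mathbb Z$,*
$$\int\zeta(t)\eta_k(t-n)\,dt=\int\phi(t)\eta_k(t-n)\,dt=\delta_{k,-1}\delta_{n,0}.$$

PROOF: Choose $J$ with $\epsilon=\Lambda2^{-J-1}<1/4$. We construct $\zeta$ to vanish on $\mathbb Z+[0,\epsilon]$, which settles all $k>J$. For $-1\le k\le J$, put
$$y_k(\xi,t)=\sum_ne^{\mathrm in\xi}\eta_k(t-n).$$
We claim that for each real $\xi$ these functions of $t$ are linearly independent on $(\epsilon,1)$.

Suppose a linear combination $y$ vanishes there. By quasi-periodicity it is supported in $\mathbb Z+[0,\epsilon]$. By refinement, $y$ is a locally finite combination of the orthogonal functions $\phi(2^{J+1}t-m)$. The coefficient of such a function is zero unless its support overlaps $\mathbb Z+(0,\epsilon)$. So on $[-\epsilon,2\epsilon]$, the function $y$ equals a sum $\sum_{|m|<\Lambda}c_m\phi(2^{J+1}t-m)$, and this sum vanishes outside $[0,\epsilon]$. Its leftmost and rightmost nonzero terms show that only $c_0$ can be nonzero.

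For $1\le i<N$, the wavelet $\psi(2^Jt+i)$ is supported in $[-\epsilon,2\epsilon]$. It is orthogonal to every $\eta_k(\cdot-n)$, because $0<i<2^J$. Pairing it with $y$ gives $c_0m_1[2i]=0$. By Lemma 1(d), $c_0=0$. Hence $y=0$, and orthogonality of the $\eta_k(\cdot-n)$ proves the claim.

By the claim and compactness in $\xi$, there are finitely many $\theta_i\in C_c^\infty(\epsilon,1)$ such that the matrix
$$Y(\xi)=\Bigl(\int\theta_i(t)y_k(\xi,t)\,dt\Bigr)_{k,i}$$
has full row rank for all $\xi$. Its entries are trigonometric polynomials. Let $e$ be the unit vector indexed by $k=-1$. Then $x=Y^{\mathsf H}(YY^{\mathsf H})^{-1}e$ is a smooth periodic solution of $Yx=e$.

Write $x_i(\xi)=\sum_mx_{i,m}e^{\mathrm im\xi}$ and set $\zeta=\sum_{i,m}x_{i,m}\theta_i(\cdot-m)$. The coefficients decay faster than any power, so $\zeta$ is Schwartz. Finally,
$$\sum_ne^{\mathrm in\xi}\int\zeta(t)\eta_k(t-n)\,dt=(Yx)_k=\delta_{k,-1}.\qquad∎$$

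For the rest of the subsection, $R$ is a finitely supported array indexed by $\mathbb Z^2$. Write $\check g(t)=g(-t)$, $\nabla g(t)=g(t)-g(t-1)$ and $\psi_j(t)=2^{-j}\psi(2^{-j}t)$. Define
$$\mathcal C_R=\sum_{j,l\in\mathbb Z}R_{jl}\,\psi_j*\check\psi_l,\qquad\|R\|_*=\max_{j,l}\frac{|R_{jl}|}{D_{jl}^{1/2}},\qquad\sigma(R)^2=\sum_{n>N}|\nabla^N\mathcal C_R(n)|^2 .$$
The shifted array $R^{[k]}_{jl}=R_{j+k,l+k}$ satisfies
$$\mathcal C_{R^{[k]}}(t)=2^k\mathcal C_R(2^kt),\qquad\|\mathcal C_{R^{[k]}}\|_{L^2}=2^{k/2}\|\mathcal C_R\|_{L^2},\qquad\|R^{[k]}\|_*=2^{k/2}\|R\|_* .\tag{A.8}$$
Transposing $R$ reflects $\mathcal C_R$.

For $j\ge1$ we have $\psi_j=\sum_n\chi_j[n]\phi(\cdot-n)$. So at nonzero integers $n$, orthogonality gives
$$(\psi_j*\check\psi_l)(n)=\begin{cases}E_{jl}[n],&j,l\ge1,\\0,&j\wedge l\le0.\end{cases}\tag{A.9}$$
In particular $\mathcal C_R(n)=F_0[n]$ for $n\ne0$.

**Lemma 5.** *For each $\epsilon>0$ there is $C_\epsilon$ such that, for all $R$,*
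$$\sigma(R)\le C_\epsilon\|\mathcal C_R\|_{L^2}+\epsilon\|R\|_* .$$

PROOF: *Step 1: replacing samples by averages.* The Fourier transform of $\phi$ is
$$\hat\phi(x)=\Bigl(\frac{1-e^{-\mathrm ix}}{\mathrm ix}\Bigr)^N\Pi(x),\qquad\Pi(x)=\prod_{k\ge1}L(e^{-\mathrm ix/2^k}).$$
We have $|\Pi|\ge1$, and $\Pi'/\Pi$ is bounded together with all its derivatives. So $1/\Pi$ and all its derivatives are bounded. Thus $\hat v=(\mathrm ix)^N\hat\zeta/\Pi$ defines a Schwartz function $v$ with $v*\phi=\nabla^N\zeta$. By Lemma 4,
$$(v*g)(n)=\nabla^Ng(n)\qquad(n\in\mathbb Z)$$
for every $g=\phi(\cdot-m)*\check\eta_k$ with $m\in\mathbb Z$ and $k\ge-1$. The span of these functions contains $\psi_j*\check\psi_l$ for all $j\ge1$ and $l\in\mathbb Z$.

Let $\mathcal C^-$ be the part of $\mathcal C_R$ with $j\le0$. It vanishes at positive integers by (A.9). Hence
$$\nabla^N\mathcal C_R(n)=(v*\mathcal C_R)(n)-(v*\mathcal C^-)(n)\qquad(n>N).\tag{A.10}$$
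By the Cauchy–Schwarz inequality,
$$\sum_n|(v*\mathcal C_R)(n)|^2\le\|v\|_{L^1}\Bigl(\sup_t\sum_n|v(n-t)|\Bigr)\|\mathcal C_R\|_{L^2}^2\lesssim\|\mathcal C_R\|_{L^2}^2.\tag{A.11}$$

*Step 2: the remainder.* Let $j\le0$ and $n\ge1$. By Taylor's formula and the vanishing moments, the functions $2^{-jN}v*\psi_j$ form a bounded set in the Schwartz space. A second application gives
$$|(v*\psi_j*\check\psi_l)(n)|\lesssim2^{(j+l)N}n^{-N-2}\qquad(l\le0).$$

On $[0,1/2]$ the refinement equations read $\phi(t)=2\mu\phi(2t)$ and $\psi(t)=2m_1(0)\phi(2t)$. Since $|\mu|<1$, they imply $\int_0^{2^i}|\psi_l|\lesssim|\mu|^{l-i}$ for all integers $i$ and $l$. Choose $m$ with $2^m|\mu|>1$. For $l\ge1$, a dyadic decomposition of the integral gives
$$|(v*\psi_j*\check\psi_l)(n)|\lesssim2^{jN}n^{-N-2}\int_0^\infty(1+t)^{-m}|\psi_l(t)|\,dt\lesssim2^{jN}|\mu|^ln^{-N-2}.$$

Because $\lambda\le4^N$,
$$D_{jl}^{1/2}2^{(j+l)N}\le2^{(j\wedge l)/2}4^{N(j\vee l)}\quad(j,l\le0),\qquad D_{jl}^{1/2}2^{jN}|\mu|^l\le2^{j/2}(\mu^2\lambda)^{l/2}\quad(j\le0<l).$$
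Both bounds are summable over their ranges, the second by Lemma 1(c). Therefore
$$|(v*\mathcal C^-)(n)|\lesssim n^{-N-2}\|R\|_* .\tag{A.12}$$

*Step 3: refining the grid.* Let $k\ge1$. Use (A.8) and the factorisation $(1-z^{2^k})^N=(1-z)^N(1+\dots+z^{2^k-1})^N$. They show that $\nabla^N\mathcal C_R(n)$ is $2^k$ times a sum of $2^{kN}$ terms
$$\nabla^N\mathcal C_{R^{[-k]}}(2^kn-i),\qquad0\le i\le N(2^k-1).$$
For $n>N$, all arguments are at least $2^k+N$. Applying (A.10)–(A.12) to $R^{[-k]}$ and using Minkowski's inequality,
$$\sigma(R)\lesssim2^{k(N+1/2)}\bigl\{\|\mathcal C_R\|_{L^2}+2^{-k(N+3/2)}\|R\|_*\bigr\}.$$
The coefficient of $\|R\|_*$ is $O(2^{-k})$. Take $k$ large. ∎

PROOF OF PROPOSITION 2: Put
$$\sigma_*=\sup_{k\in\mathbb Z}2^{-k/2}\max\bigl\{\sigma(R^{[k]}),\ \sigma((R^\top)^{[k]})\bigr\}.$$
By Lemma 5 and (A.8),
$$\sigma_*\le C_\epsilon\|\mathcal C_R\|_{L^2}+\epsilon\|R\|_* .\tag{A.13}$$
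We show that $\|R\|_*\lesssim\sigma_*$.

*Off-diagonal entries.* The Laurent polynomial $1-a$ is $(1-z)^N$ times one with powers in $[-\Lambda,\Lambda-N]$. For $n>\Lambda$, take the coefficient of $z^{2n-\Lambda}$ in (A.3). It expresses $(GB)[n]$ as a fixed linear combination of
$$\nabla^N\mathcal C_R(2n-\Lambda-i),\qquad-\Lambda\le i\le\Lambda-N,$$
and all these arguments exceed $N$. Lemma 3 gives $|R_{1+i,1}|\lesssim\lambda^{i/2}\sigma(R)$ for $i\ge1$. Shifting and transposing, we obtain $|R_{jl}|\lesssim D_{jl}^{1/2}\sigma_*$ for all $j\ne l$.

*Diagonal entries.* We first pass from differences to values by a telescoping argument of Marchaud type. For $k\ge0$, let $g_k$ be the polynomial of degree less than $N$ that interpolates $\mathcal C_R$ on $2^k\{1,\dots,N\}$. By (A.8), the $N$th differences of $(\mathcal C_R(2^kn))_{n\ge1}$ are at most $2^{-k/2}\sigma_*$ in absolute value. Hence
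$$|\mathcal C_R-g_k|\lesssim2^{-k/2}\sigma_*\quad\text{on }2^k\{1,\dots,4N\}.$$
This set contains the nodes of $g_{k+1}$. Lagrange interpolation then gives $|g_{k+1}-g_k|\lesssim2^{-k/2}\sigma_*$ on $[0,2^{k+2}N]$. Since $\mathcal C_R$ has compact support, $g_k=0$ for large $k$. Summing over $k$ yields $|\mathcal C_R(n)|\lesssim\sigma_*$ for $1\le n\le4N$.

Now take the coefficient of $z^\Lambda$ in (A.3). The left side involves only $\mathcal C_R(1),\dots,\mathcal C_R(2\Lambda)$. The right side is
$$\gamma_1a[\Lambda]-(GB)[\Lambda]-(G\tilde B)[0].$$
Its last two terms are $O(\sigma_*)$ by the off-diagonal bound, (A.5) and Lemma 1(c). Thus $|\gamma_1|\lesssim\sigma_*$, and shifting gives $|\gamma_l|\lesssim2^{l/2}\sigma_*$ for all $l\in\mathbb Z$. The second identity in (5) holds for all integers $l$. Summing it from $-\infty$ gives $|R_{ll}|\lesssim2^{l/2}\sigma_*$.

*Conclusion.* We have shown $\|R\|_*\lesssim\sigma_*$. Since $\|R\|_*$ is finite, a small $\epsilon$ in (A.13) gives $\|R\|_*\lesssim\|\mathcal C_R\|_{L^2}$.

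If $R$ is supported on $j,l\ge1$, then $\hat{\mathcal C}_R(x)=c_R(e^{-\mathrm ix})|\hat\phi(x)|^2$. Orthonormality gives $\sum_n|\hat\phi(x+2\pi n)|^4\le1$, so $\|\mathcal C_R\|_{L^2}\le\|c_R\|$. Therefore
$$|R_{jl}|\lesssim D_{jl}^{1/2}\|c_R\|$$
for all finitely supported arrays. The Riesz representation theorem supplies $w_{jl}$ with $\|w_{jl}\|^2\lesssim D_{jl}$. By Proposition 1 the representation extends to arrays of finite norm, and $\|w_{jl}\|^2\ge\|E_{jl}\|^{-2}\gtrsim D_{jl}$. ∎

### A.5 Upper bounds

PROOF OF PROPOSITION 4: In the cases where $\hat f=0$ by definition, $r(D/T)\asymp1$ and the target is bounded. Otherwise $M=T(D/T)^{1/(2\beta+1)}$.

Since $E_{jl}$ is supported on $|\tau|\le\Lambda2^{j\vee l}$, (3) shows that the lags $|\tau|>\delta T$ of the local covariance have $\ell^2$ norm $O(T^{-1/2})$. Together with (4) and Taylor's formula, this gives
$$\mathbb E\hat f=\sum_t\kappa_tf\bigl(R^{(p,q)}(t/T)\bigr)+O\bigl(\sqrt{D/T}\bigr)=f\bigl(R^{(p,q)}(u)\bigr)+O\bigl((M/T)^\beta+\sqrt{D/T}\bigr).$$

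Stack the data as $X=\mathcal B\varepsilon$, with $\varepsilon$ the independent variables of Definition 2(a). Proposition 1 gives $\|\mathcal B\|^2\le K$. We have $\hat f=X^\top AX$ for a symmetric $A$ with Frobenius norm
$$\|A\|_F^2\le\|w\|^2\sum_t\kappa_t^2\lesssim D/M .$$
With $A'=\mathcal B^\top A\mathcal B$, independence gives
$$\operatorname{Var}\hat f=2\sum_{i\ne i'}(A'_{ii'})^2+\sum_i(A'_{ii})^2\operatorname{Var}(\varepsilon_i^2)\le K\|A'\|_F^2\le K^3\|A\|_F^2 .$$
Finally, $(M/T)^{2\beta}=D/M=r(D/T)\ge D/T$. ∎

PROOF OF THE UPPER BOUNDS IN THEOREM 1: The error of (9) is at most $2$. It is also at most a constant times the sum of the absolute errors of the three spectral estimates. Since $\lambda\ge2$, we have $D_{jj},D_{ll}\le D_{jl}$. For $N\ge2$, Propositions 2 and 4 finish the proof.

Now let $N=1$.

*Diagonal entries.* Estimate every term of (7) by (8), with its own cost. Only finitely many of these estimates are nonzero. By Minkowski's inequality and $\alpha<1$, the root mean squared error for $\gamma_l$ is at most a constant times
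$$(2^l/T)^{\alpha/2}+\sum_{i\ge1}2^{-i}(2^l4^i/T)^{\alpha/2}\lesssim(2^l/T)^{\alpha/2}.$$
The functional $c_R[0]$ has cost $1$. Substitution in (5) estimates $R_{ll}$, for any channel pair, with mean squared error $O((2^l/T)^\alpha)$. This proves the case $d=0$ and handles the denominators in (9).

*The second term of the rate.* Put
$$g(H)=H^{\alpha-1}(4^H/\bar T)^\alpha,\qquad\Omega=\max_{1\le H\le h}H^{-1}r(H4^H/\bar T)=\max_{1\le H\le h}\min\{g(H),H^{-1}\},$$
where $H$ ranges over integers. We claim that
$$\Omega\asymp\min\{g(h),1/\log(e+\bar T)\}.\tag{A.14}$$
The sequence $g$ increases, because $g(H+1)/g(H)\ge2^{3\alpha-1}>1$. If $\bar T<4$, both sides of (A.14) have order one.

Otherwise let $H_*$ be the largest integer with $H_*4^{H_*}\le\bar T$. Then $H_*\asymp\log(e+\bar T)$ and $g(H_*)\asymp1/H_*$. If $h\le H_*$, then $\Omega=g(h)\lesssim1/H_*$. If $h>H_*$, then $\Omega\asymp1/H_*\lesssim g(h)$. This proves (A.14).

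*Off-diagonal entries.* By transposition assume $j=l+d$. If $\bar T<4$ there is nothing to prove. Otherwise put
$$H=h\wedge H_*,\qquad b_i=R_{l+i,l},\qquad\bar b=H^{-1}\sum_{i=1}^Hb_i .$$
Summation by parts gives
$$b_d=\bar b+\sum_{i<H}(1-i/H)\Delta_{l,i}-\sum_{i<d}\Delta_{l,i}.$$
Estimate each $\Delta_{l,i}$ by (8), with cost $2^l4^i$. The two sums then have root mean squared error at most a constant times
$$\sum_{i<H}\frac{H-i}H\Bigl(\frac{4^i}{\bar T}\Bigr)^{\alpha/2}+\sum_{i<d}\Bigl(\frac{4^i}{\bar T}\Bigr)^{\alpha/2}\lesssim\frac1H\Bigl(\frac{4^H}{\bar T}\Bigr)^{\alpha/2}+\Bigl(\frac{4^d}{\bar T}\Bigr)^{\alpha/2}.$$
The square of the first term on the right is at most $g(H)\le\Omega$.

It remains to estimate $\bar b$, which satisfies $\sqrt H\,|\bar b|\le\|R\|$. If $h>H_*$, estimate it by zero. The squared error is at most $K^2/H_*\lesssim\Omega$.

If $h\le H_*$, then $b_{h+1}=0$, so $\bar b=\sum_{i\le h}(i/h)\Delta_{l,i}$. By Proposition 3, $\sqrt h\,\bar b$ has cost $h2^l4^h$. Proposition 4 then estimates $\bar b$ with mean squared error $O(h^{-1}r(h4^h/\bar T))=O(\Omega)$. Adding the errors and using (A.14) completes the proof. ∎

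### A.6 Lower bounds

We use the two-point method. If two laws have Kullback–Leibler divergence at most $1$ and their parameters differ by $x$, the minimax squared error is at least a universal constant times $x^2$ (Tsybakov, 2009, Theorem 2.2).

*The two processes.* Assume $j\ge l$. Fix $\theta\in C_c^\infty(-1,1)$ with $0\le\theta\le1$ and $\theta(0)=1$. Let $D\ge2^l$, and let $U$ be a symmetric, finitely supported array of norm $1$ and band $h$. Both are chosen below. Let $\mathbf J$ be the $P\times P$ matrix with ones at $(p,q)$ and $(q,p)$ and zeros elsewhere. For a small constant $c_0>0$, put
$$M=D/r(D/T)\ge D,\qquad\epsilon^2=c_0^2\,r(D/T)=c_0^2D/M .$$
Compare the Gaussian processes with normalised spectra
$$\mathbf R^0=\mathbf I,\qquad\mathbf R^1(x)=\mathbf I+\epsilon\,\theta\bigl(T(x-u)/M\bigr)\,U\otimes\mathbf J .$$
Since $\epsilon\max(1,T/M)^\beta=c_0$, both satisfy Definition 2 when $c_0$ is small. They are positive definite, so Cholesky factors of the diagonal blocks of $\mathbf S$ realise them in the form (1). For each choice of $U$ below, $U\otimes\mathbf J$ has zero diagonal. The two coherences are then $0$ and $\epsilon U_{jl}$.

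Put $\theta_k=\theta((k-uT)/M)$ and
$$\Gamma_{f,g}(t,t')=\sum_k\theta_kf[k-t]\,g[k-t'],\qquad\Gamma=\sum_{i,i'}U_{ii'}\Gamma_{\chi_i,\chi_{i'}} .$$
The two covariance matrices are $\mathbf I$ and $\mathbf I+\epsilon\,\Gamma\otimes\mathbf J$, restricted to $1\le t,t'\le T$. Suppose that
$$\|\Gamma\|_F^2\lesssim M/D,\tag{A.15}$$
with the norm taken over $\mathbb Z^2$. Then the eigenvalues $x_i$ of the perturbation satisfy $\sum x_i^2\lesssim c_0^2$. For small $c_0$ the divergence is
$$\tfrac12\sum_i\{x_i-\log(1+x_i)\}\le\tfrac12\sum_ix_i^2\le1 .$$
So (A.15) implies
$$\mathcal M\gtrsim U_{jl}^2\,r(D/T).\tag{A.16}$$

*A Frobenius bound.* With $\Theta(\tau)=\sum_k\theta_k\theta_{k+\tau}$,
$$\|\Gamma_{f,g}\|_F^2=\sum_\tau\Theta(\tau)\,(ff^*)[\tau]\,(gg^*)[\tau].\tag{A.17}$$
Here $\Theta(0)\lesssim M$ and
$$\Theta(0)-\Theta(\tau)=\tfrac12\sum_k(\theta_k-\theta_{k+\tau})^2\lesssim\tau^2/M .$$
Take $f=\chi_l$ and $\|g\|^2\le2^{-l}$. Only lags $|\tau|\le\Lambda2^l$ contribute to (A.17), and both autocorrelations are bounded by $2^{-l}$. Replacing $\Theta(\tau)$ by $\Theta(0)$ therefore gives
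$$\|\Gamma_{\chi_l,g}\|_F^2\lesssim M\|\chi_lg\|^2+2^l/M.\tag{A.18}$$

*One pair of scales.* Let $U$ have ones at $(j,l)$ and $(l,j)$ and zeros elsewhere, and take $D=D_{jl}$. Proposition 1, (A.18) and $2^l/M\le1\le M/D$ give (A.15). Hence $\mathcal M\gtrsim r(\lambda^d/\bar T)$ for every $N$. This completes the proof of (i).

*A common shift in the Haar case.* Let $N=1$, and let $H$ be an integer with $1\le d\le H\le h$. Take
$$U_{l+i,l}=U_{l,l+i}=H^{-1/2}\quad(1\le i\le H),\qquad D=H2^l4^H,$$
with all other entries of $U$ zero. For Haar filters $m_0+m_1=1$, so $\sum_{i=1}^H\chi_{l+i}=\varphi_l-\varphi_{l+H}$. Thus
$$\sqrt H\,\Gamma=(\Gamma_{\chi_l,\varphi_l}+\Gamma_{\varphi_l,\chi_l})-(\Gamma_{\chi_l,\varphi_{l+H}}+\Gamma_{\varphi_{l+H},\chi_l}).$$
By (A.18) and Lemma 1(b), the second bracket has squared Frobenius norm $O(M2^{-l}4^{-H}+2^l/M)$.

For the first bracket, let $f=\varphi_{l-1}$ and $m=2^{l-1}$. Then $\varphi_l=(1+z^m)f/2$ and $\chi_l=(1-z^m)f/2$. The mixed terms cancel, leaving the matrix with entries
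$$\tfrac12\sum_k(\theta_k-\theta_{k+m})\,f[k-t]\,f[k-t'].$$
Apply (A.17) with $\theta_k-\theta_{k+m}$ in place of $\theta_k$. The squared Frobenius norm is at most
$$\|ff^*\|^2\sum_k(\theta_k-\theta_{k+m})^2\lesssim2^{-l}\cdot4^l/M=2^l/M .$$
Hence (A.15) holds, and (A.16) gives $\mathcal M\gtrsim H^{-1}r(H4^H/\bar T)$.

For $H<d$ the same bound follows from the previous case, because $H^{-1}r(H4^H/\bar T)\le r(4^d/\bar T)$. Taking the maximum over $H$ yields $\mathcal M\gtrsim r(4^d/\bar T)+\Omega$. With (A.14), this proves (ii). ∎
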